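# A Short Convergence Proof for the Sigmoidal Approximation of Chance-Constrained Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Zavala proved that the optimal values of their sigmoidal (SigVaR) approximation converge to the optimal value of a chance-constrained program, and that limits of its solutions are optimal. We give a short proof of this theorem that relies on no cited result. The SigVaR constraint lies between the chance constraint and a slightly tightened copy of it. One strictly feasible point then confines all late solutions to a closed level set of the objective, and both conclusions follow. The argument needs fewer assumptions than the original. It covers every parameter schedule with $\log\mu/\tau\to0$, and an example shows that this condition is sharp.

## 1 Problem Definition and Setting

Given $\alpha\in(0,1]$, let CC-P denote the problem

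$$
\min_{x\in\mathcal X}\ \varphi(x)\qquad\text{s.t.}\qquad \mathbb P\big(f(x,\Xi)\le0\big)\ge1-\alpha. \tag{1}
$$

Here $\mathcal X\subseteq\mathbb R^n$, the objective $\varphi:\mathbb R^n\to\mathbb R$ is continuous, and $Z(x):=f(x,\Xi)$ is a real random variable for each $x\in\mathcal X$. The feasible and strictly feasible sets are

$$
\mathcal X(\alpha):=\{x\in\mathcal X:\mathbb P(Z(x)>0)\le\alpha\},\qquad
\mathcal X^I(\alpha):=\{x\in\mathcal X:\mathbb P(Z(x)>0)<\alpha\}.
$$

We write $\varphi^*$ for the infimum of $\varphi$ over $\mathcal X(\alpha)$ and $S^*$ for the set of minimizers, with $\inf\emptyset=+\infty$. For sets $A_\mu\subseteq\mathbb R^n$, the outer limit $\limsup_{\mu\to\infty}A_\mu$ consists of the limits of convergent sequences $x_k\in A_{\mu_k}$ with $\mu_k\to\infty$. Finally, $1_D$ is the indicator function of $D$ and $[z]_+:=\max\{z,0\}$.

A common treatment of the chance constraint (CC) replaces $\mathbb P(Z>0)$ by $\mathbb E[\psi(Z)]$ for some $\psi\ge1_{(0,\infty)}$. Convex choices of $\psi$ [7] generally leave a gap in the optimal value. Nonconvex families can close this gap. Examples are the difference-of-convex (DC) approximation of Hong, Yang and Zhang [4], the smooth sigmoidal (SS) approximation of Geletu et al. [2, 3], and the SigVaR approximation of Cao and Zavala [1]. The main theorem of the last paper [1, Theorem 3] asserts convergence of the optimal values and solution sets for SigVaR.

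This note proves that theorem directly from the definitions. The ingredients are familiar and are credited in Section 2. The contribution is to show that they suffice without the convergence theory built around them in earlier proofs.

Section 2 states the assumptions and reviews those proofs. Section 3 gives the new one, which consists of Lemma 1 and Theorem 1 alone. Section 4 treats an example, and Section 5 concludes.

## 2 Review on Convergence Proofs

Two assumptions are in force from now on.

**Assumption 1.** $\mathbb P(Z(x)=0)=0$ for every $x\in\mathcal X$.

This says that the distribution function of $Z(x)$ is continuous at $0$. It follows from Assumption 1 of [1], which requires Lipschitz continuity on an interval $[-\kappa,\kappa]$. It also covers the discrete case that is treated separately there.

**Assumption 2.** $\mathcal X(\alpha)=\operatorname{cl}\mathcal X^I(\alpha)$.

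This is Assumption 2 of [1], which takes it from [4]. It implies that $\mathcal X(\alpha)$ is closed. The further hypotheses of [1], namely smoothness of the data and compactness of $\mathcal X$ and $\mathcal X(\alpha)$, are not needed for the theorem.

### 2.1 Proofs by Epi-Convergence

The proof in [1] rests on three lemmas and two intermediate theorems. In order, these give conservatism, an error bound, pointwise convergence of the constraint functions, monotonicity in the parameter, and convergence of the feasible sets. Monotonicity comes from differentiating the sigmoid along the schedule $\tau=(1+\mu)\theta$. Set convergence is then turned into epi-convergence, and a general theorem on convergence of minimizers is applied. Altogether, five results are quoted from [10] and one from [11].

Kannan and Luedtke [5, Theorem 1] avoid monotonicity for a related problem in which the probability is the objective. They establish epi-convergence through dominated convergence and Fatou's lemma, and they also finish with [10, Theorem 7.33]. They list [4, Theorem 2] and [2, Corollary 3.7] among earlier results of this kind. Our step-by-step comparison is limited to the proofs in [1, 5, 9].

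### 2.2 Proofs by Uniform Convergence

The argument closest to ours is that of Peña-Ordieres, Luedtke and Wächter [9, Theorem 3.5], which follows Pagnoncelli, Ahmed and Shapiro [8]. It first proves uniform convergence of the constraint functions. It then bounds the optimal values from below by extracting convergent subsequences of minimizers, and from above by a diagonal sequence of strictly feasible points. For the solution sets it refers to [11]. That argument handles sampled approximations that need not be conservative, which ours does not.

We borrow three ideas. Testing an approximation at strictly feasible points is done in [8, 9] and in the proof of [1, Theorem 2]. Tightening a CC in both threshold and risk level appears in [6, 9]. The elementary bounds on the sigmoid that we verify below occur in the proofs of [1, Lemmas 1 and 2].

## 3 SigVaR Approximation

For $\mu,\tau>0$, Cao and Zavala define

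$$
\psi^{\mu,\tau}(z):=\left[2\,\frac{1+\mu}{\mu+e^{-\tau z}}-1\right]_+,\qquad
\operatorname{SigVaR}^{\mu,\tau}_{1-\alpha}(Z):=\inf\big\{t\in\mathbb R:\mathbb E[\psi^{\mu,\tau}(Z-t)]\le\alpha\big\}.
$$

Their approximation of (1), which we call SigVaR-P, is

$$
\min_{x\in\mathcal X}\ \varphi(x)\qquad\text{s.t.}\qquad \operatorname{SigVaR}^{\mu,\tau}_{1-\alpha}(Z(x))\le0. \tag{2}
$$

All we need to know about this constraint is that it lies between two chance constraints.

**Lemma 1.** *Let $\delta:=\tau^{-1}\log(2+\mu)$. For any real random variable $Z$, each of the following conditions implies the next:*

- (a) $(1+2/\mu)\,\mathbb P(Z>-\delta)\le\alpha$;
- (b) $\mathbb E[\psi^{\mu,\tau}(Z)]\le\alpha$;
- (c) $\operatorname{SigVaR}^{\mu,\tau}_{1-\alpha}(Z)\le0$;
- (d) $\mathbb P(Z>0)\le\alpha$.

*Proof.* With $u=e^{-\tau z}>0$ we have $\psi^{\mu,\tau}(z)=[2+\mu-u]_+/(\mu+u)$. This ratio lies in $[0,1+2/\mu]$, is at least $1$ when $u\le1$, and vanishes when $u\ge2+\mu$. Hence

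$$
1_{(0,\infty)}\le\psi^{\mu,\tau}\le(1+2/\mu)\,1_{(-\delta,\infty)}. \tag{3}
$$

The upper bound gives (a)⇒(b), and the choice $t=0$ gives (b)⇒(c). If (c) holds, then for each $s>0$ there is $t<s$ with $\mathbb E[\psi^{\mu,\tau}(Z-t)]\le\alpha$. The lower bound gives $\mathbb P(Z>s)\le\mathbb P(Z>t)\le\alpha$, and letting $s\downarrow0$ yields (d). $\square$

### 3.1 Relationship with CC-P

Fix a schedule $\tau=\tau(\mu)>0$. Let $\mathcal X_\mu$, $\varphi_\mu$ and $S_\mu$ be the feasible set, the infimum and the solution set of (2). The main theorem of [1] is the case $\tau(\mu)=(1+\mu)\theta$ of the next result.

**Theorem 1.** *Suppose that $\delta_\mu:=\log(2+\mu)/\tau(\mu)\to0$ as $\mu\to\infty$, as is the case for $\tau(\mu)=(1+\mu)\theta$ with $\theta>0$. Then*

$$
\lim_{\mu\to\infty}\varphi_\mu=\varphi^*\qquad\text{and}\qquad\limsup_{\mu\to\infty}S_\mu\subseteq S^*.
$$

*Proof.* By (c)⇒(d) we have $\mathcal X_\mu\subseteq\mathcal X(\alpha)$, which settles the case $\mathcal X(\alpha)=\emptyset$. Otherwise, fix a real number $c>\varphi^*$. The open set $\{\varphi<c\}$ meets $\mathcal X(\alpha)$, so by Assumption 2 it contains a point $y\in\mathcal X^I(\alpha)$. By Assumption 1,

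$$
(1+2/\mu)\,\mathbb P(Z(y)>-\delta_\mu)\ \longrightarrow\ \mathbb P(Z(y)>0)<\alpha .
$$

By (a)⇒(c), it follows that $y\in\mathcal X_\mu$ for all large $\mu$. For these $\mu$,

$$
\varphi^*\le\varphi_\mu\le\varphi(y)<c,\qquad\text{and so}\qquad S_\mu\subseteq\{x\in\mathcal X(\alpha):\varphi(x)\le c\}.
$$

The last set is closed and does not depend on $\mu$, so it contains $\limsup_{\mu\to\infty}S_\mu$. Letting $c\downarrow\varphi^*$ proves both claims. $\square$

The proof applies to any constraint that is implied by (a) and implies (d). In particular, it covers the expectation form (b), which [1] uses for computation.

The steps reviewed in Section 2 disappear for three reasons. The limit of the constraint is taken at the single point $y$, so monotonicity and uniform convergence are unnecessary. Conservatism bounds $\varphi_\mu$ from below for every $\mu$, so no subsequence of minimizers is extracted. The level set controls values and solutions together, so no theorem on convergence of minimizers is needed.

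**Remark 1.** Convergence of the feasible sets [1, Theorem 2] is now a by-product. Each $y\in\mathcal X^I(\alpha)$ lies in $\mathcal X_\mu$ for large $\mu$, so Assumption 2 gives $\operatorname{dist}(x,\mathcal X_\mu)\to0$ for every $x\in\mathcal X(\alpha)$. Conversely, every $\mathcal X_\mu$ lies in the closed set $\mathcal X(\alpha)$.

**Remark 2.** Existence of solutions is neither asserted nor used in the theorem, but it holds in the setting of [1]. The function $t\mapsto\mathbb E[\psi^{\mu,\tau}(Z-t)]$ is nonincreasing and, by bounded convergence, continuous. Thus (b) and (c) are equivalent. If $\mathcal X$ is compact and $f$ is continuous in $x$, bounded convergence applied to (b) shows that $\mathcal X_\mu$ is compact. When $\mathcal X(\alpha)\ne\emptyset$, this set contains $y$ for large $\mu$, and then $S_\mu\ne\emptyset$.

### 3.2 Relationship with DC-P and SS-P

The problems DC-P [4] and SS-P [3] impose $\mathbb E[\psi(Z(x))]\le\alpha$ with

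$$
\psi_{dc}(z)=\frac{[z+\epsilon]_+-[z]_+}{\epsilon}\qquad\text{and}\qquad
\psi_{sm}(z)=\frac{1+\rho m_1}{1+\rho m_2e^{-z/\rho}},
$$

respectively. Here $\epsilon,\rho>0$, and $0<m_2\le m_1$ are fixed. In place of (3) we have

$$
1_{(0,\infty)}\le\psi_{dc}\le1_{(-\epsilon,\infty)},\qquad
1_{(0,\infty)}\le\psi_{sm}\le(1+\rho m_1)\,1_{(-\sqrt\rho,\infty)}+\psi_{sm}(-\sqrt\rho).
$$

The last term tends to $0$ as $\rho\downarrow0$, because $\rho e^{1/\sqrt\rho}\to\infty$. In both cases, then, the expectation of the upper bound at $Z(y)$ tends to $\mathbb P(Z(y)>0)$. The proof of Theorem 1 therefore gives the same two conclusions for DC-P as $\epsilon\downarrow0$ and for SS-P as $\rho\downarrow0$.

## 4 Analytical Example

The uniform example of [1], restricted to the unit interval, shows that the condition $\delta_\mu\to0$ cannot be weakened. Take $\mathcal X=[0,1]$, $\varphi(x)=x$, $\alpha=1/2$ and $Z(x)=\Xi-x$ with $\Xi\sim\mathcal U(0,1)$. Then $\mathcal X(\alpha)=[1/2,1]$ and $\mathcal X^I(\alpha)=(1/2,1]$. Both assumptions hold, and $\varphi^*=1/2$.

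Suppose that $\delta_\mu\not\to0$. Then there is $d\in(0,1/2)$ with $\delta_\mu\ge2d$ along a sequence $\mu\to\infty$. Along this sequence, $z\ge-d$ implies $e^{-\tau z}\le\sqrt{2+\mu}$, and hence

$$
\psi^{\mu,\tau}(z)\ge b_\mu:=\frac{2+\mu-\sqrt{2+\mu}}{\mu+\sqrt{2+\mu}}\ \longrightarrow\ 1.
$$

Every $x\le(1+d)/2$ therefore satisfies

$$
\mathbb E[\psi^{\mu,\tau}(Z(x))]\ \ge\ b_\mu\,\mathbb P(\Xi\ge x-d)\ \ge\ b_\mu\,\frac{1+d}{2}.
$$

The right-hand side eventually exceeds $1/2$. Since (b) and (c) are equivalent, all these points are then infeasible, and $\varphi_\mu\ge(1+d)/2$. Together with Theorem 1, this shows that in this example $\varphi_\mu\to\varphi^*$ if and only if $\delta_\mu\to0$.

## 5 Concluding Remarks

The convergence theorem of Cao and Zavala follows from the two-sided bound (3) and a comparison with one strictly feasible point. The proof uses continuity of the objective, absence of an atom at zero, and density of the strictly feasible points. Like the original theorem, it concerns global solutions of problems with exact expectations. Local solutions and sampling error require other arguments, such as those in [5, 9].

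## References

1. Y. Cao, V. M. Zavala: A sigmoidal approximation for chance-constrained nonlinear programs. arXiv:2004.02402 (2020).
2. A. Geletu, A. Hoffmann, M. Klöppel, P. Li: An inner-outer approximation approach to chance constrained optimization. SIAM J. Optim. 27, 1834–1857 (2017).
3. A. Geletu, M. Klöppel, A. Hoffmann, P. Li: A tractable approximation of non-convex chance constrained optimization with non-Gaussian uncertainties. Eng. Optim. 47, 495–520 (2015).
4. L. J. Hong, Y. Yang, L. Zhang: Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach. Oper. Res. 59, 617–630 (2011).
5. R. Kannan, J. Luedtke: A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. arXiv:1812.07066, version 3 (2020).
6. J. Luedtke, S. Ahmed: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. 19, 674–699 (2008).
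7. A. Nemirovski, A. Shapiro: Convex approximations of chance constrained programs. SIAM J. Optim. 17, 969–996 (2006).
8. B. K. Pagnoncelli, S. Ahmed, A. Shapiro: Sample average approximation method for chance constrained programming: theory and applications. J. Optim. Theory Appl. 142, 399–416 (2009).
9. A. Peña-Ordieres, J. R. Luedtke, A. Wächter: Solving chance-constrained problems via a smooth sample-based nonlinear approximation. arXiv:1905.07377 (2019).
10. R. T. Rockafellar, R. J.-B. Wets: Variational Analysis. Springer (1998).
11. A. Shapiro, D. Dentcheva, A. Ruszczyński: Lectures on Stochastic Programming: Modeling and Theory. SIAM (2009).
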